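# Circular Screening Is Safe: Maximal Simultaneous Feature and Sample Reduction for Sparse SVMs

Claude

*Autonomous unpublished manuscript*

## Abstract

Safe screening removes features and samples from a sparse support vector machine (SVM) before training. The SIFS rule of Hong et al. (2019) alternates between a feature test and a sample test, each using what the other has already proved. We show that the tests may also use what has not been proved yet. A set of variables that are inactive at a reference solution can be removed whenever each of them passes its test under the assumption that the whole set stays inactive. There is a largest such set. We compute it deterministically, in time nearly linear in the number of variables and in the nonzero entries of the surviving rows and columns. It contains the output of SIFS on every input. The rule also covers the unsmoothed hinge loss, inexact references, and multi-class models, and it is optimal in a precise information model. On a family of $n\times n$ problems with bounded entries, it removes every inactive variable after a parameter step of constant size, while no safe rule that examines one variable at a time removes anything after a step of order $n^{-1/2}$.

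## 1. Introduction

A sparse SVM combines a hinge-type loss with an $\ell_1$ penalty, so its solution is determined by a subset of the features and a subset of the samples. *Safe screening* identifies some of the other variables before training and removes them without changing the solution. It was introduced for features by El Ghaoui et al. (2012) and for samples by Ogawa et al. (2013). A typical rule encloses the optimum in a region and removes a variable if it is inactive throughout that region. Later work has produced smaller regions, including the GAP ball (Ndiaye et al., 2017) and the RYU ball (Tran et al., 2023), which unifies and improves the earlier safe balls.

Shibagaki et al. (2016) screen features and samples together during training. The SIFS rule of Hong et al. (2019) does so before training, starting from the solution at a neighboring parameter value. Its main theorems state that its feature and sample tests are safe, that each strengthens the other, and that their alternation ends at the same set whichever test goes first. The two tests help each other because removing samples shortens every feature vector, and conversely.

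This help is available only after a first removal. In the first round, each feature is tested against all samples and each sample against all features. If both tests fail, the alternation stops with nothing. The failure can be caused entirely by the entries that join inactive features to inactive samples, although these entries play no part in the change of the solution.

In this paper we run the alternation in the opposite direction. The proposed rule, **C**ircular **I**dentification of inactive **F**eatures and **S**amples (CIFS), first assumes that all plausible variables are inactive. It tests each of them under this assumption and restores those that fail, until none fails. Like SIFS, it solves no training problem. We prove the following.

1. **CIFS is safe** (Theorem 4). The reference may be inexact, all parameters may change, and the hinge loss need not be smoothed. SIFS allows none of these.
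2. **CIFS reads only what it keeps** (Theorem 6). Its output does not depend on the order of the tests. For $n$ samples and $p$ features, it costs $O(n+p+E\log(n+p))$ in total, where $E$ counts the nonzero entries of the surviving rows and columns.
3. **CIFS removes everything that SIFS removes** (Theorem 7). This remains true if SIFS is strengthened with the GAP and RYU balls at the same reference.
4. **CIFS has guarantees on its power** (Section 6). We bound the number of survivors and prove optimality in an information model. We also separate CIFS, by a factor of order $\sqrt n$ in the admissible step, from every rule that examines one variable at a time, whatever region that rule uses.

The results are theoretical, and all proofs are in the appendix.

**Notations:** $\|\cdot\|$ is the Euclidean norm and $f^*$ is the convex conjugate of $f$. The matrix $X\in\mathbb R^{p\times n}$ has as its $i$-th column $x_i$ the $i$-th sample multiplied by its label. Its $j$-th row is $x^j$. A *variable* is a feature or a sample, and its *line* is its row or column. We put $N=n+p$. Running times count real arithmetic operations, with the nonzero entries of $X$ accessible by row and by column.

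## 2. Basics and Motivations

Let $\alpha,\beta>0$ and $0\le\gamma<1$. We study

$$\min_{w\in\mathbb R^p}\ \frac1n\sum_{i=1}^n \ell_\gamma(1-\langle x_i,w\rangle)+\frac\alpha2\|w\|^2+\beta\|w\|_1,\tag{P}$$

where $\ell_\gamma(t)=\max_{0\le s\le1}(st-\gamma s^2/2)$. This is the smoothed hinge loss for $\gamma>0$ and the hinge loss for $\gamma=0$. The primal-dual optima are the saddle points over $\mathbb R^p\times[0,1]^n$ of

$$\Phi(w,\theta)=\frac\alpha2\|w\|^2+\beta\|w\|_1+\frac1n\langle\theta,\mathbf 1-X^\top w\rangle-\frac\gamma{2n}\|\theta\|^2 .$$

The next statement is standard convex duality (Rockafellar, 1970).

**Theorem 1.** *A saddle point exists. Its primal part is unique, and so is its dual part if $\gamma>0$. A feasible pair $(w,\theta)$ is a saddle point if and only if, for all $j$ and $i$,*

$$\tfrac1n\langle x^j,\theta\rangle\in\alpha w_j+\beta\,\partial|w_j|,\tag{KKT-1}$$

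$$1-\langle x_i,w\rangle-\gamma\theta_i\ \begin{cases}\le0&\text{if }\theta_i=0,\\=0&\text{if }0<\theta_i<1,\\\ge0&\text{if }\theta_i=1.\end{cases}\tag{KKT-2}$$

A feature is *inactive* if $w_j=0$ at the optimum, and a sample is inactive if $\theta_i\in\{0,1\}$. To remove a variable is to fix it at such a value. The saddle problem in the remaining variables is the *reduced problem*. Theorem 1 holds for it with the conditions of the removed variables omitted.

SIFS works in the *sequential setting*: a saddle point $(w^0,\theta^0)$ is known at $(\alpha_0,\beta,\gamma)$, and the new parameter is $\alpha<\alpha_0$. Put $\delta=\alpha_0/\alpha-1$. For $\gamma>0$, Hong et al. (2019, Section 3) place the new optima in the balls

$$\mathcal W=\Big\{w:\big\|w-w^0-\tfrac\delta2w^0\big\|\le\tfrac\delta2\|w^0\|\Big\},$$

$$\Theta=\Big\{\theta:\big\|\theta-\theta^0-\tfrac\delta2(\theta^0-\tfrac1\gamma\mathbf 1)\big\|\le\tfrac\delta2\big\|\theta^0-\tfrac1\gamma\mathbf 1\big\|\Big\}.$$

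Each ball is cut down to the section on which the removed variables have their fixed values. SIFS removes feature $j$ if $|\langle x^j,\theta\rangle|/n\le\beta$ on the section of $\Theta$. It removes sample $i$ if $1-\langle x_i,w\rangle$ is negative throughout the section of $\mathcal W$, or exceeds $\gamma$ throughout it. We call this procedure, run with any collection of primal and dual balls, a *ball alternation*.

Cutting a ball along an unproved hypothesis may lose the optimum of (P). We therefore estimate the optimum of the reduced problem, which satisfies the hypothesis by construction.

**Step 1:** For a tentative set of removed variables, enclose the optimum of the reduced problem in a region.

**Step 2:** Check the omitted KKT conditions throughout that region, and find the largest set for which all checks succeed.

## 3. Estimate the Optima of the Reduced Problem

### 3.1 References and Candidates

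A *reference* is any pair $(w^0,\theta^0)\in\mathbb R^p\times[0,1]^n$, given with the vectors

$$a=\tfrac1nX\theta^0,\qquad b=\mathbf 1-X^\top w^0 .$$

It need not be optimal for any parameters. We describe a pair $(w,\theta)$ by its displacement $z=(u,v)=(w-w^0,\theta-\theta^0)\in\mathbb R^N$.

A variable $l$ is a *candidate* if it is of one of the three types below. If a candidate keeps its reference value, its KKT condition reads $\langle m_l,z\rangle\in J_l$.

| Candidate | $\langle m_l,z\rangle$ | $J_l$ |
|---|---|---|
| feature $j$ with $w^0_j=0$ and $-\beta\le a_j\le\beta$ | $\langle x^j,v\rangle/n$ | $[-\beta-a_j,\ \beta-a_j]$ |
| sample $i$ with $\theta^0_i=0$ and $b_i\le0$ | $\langle x_i,u\rangle$ | $[b_i,\infty)$ |
| sample $i$ with $\theta^0_i=1$ and $b_i\ge\gamma$ | $\langle x_i,u\rangle$ | $(-\infty,\ b_i-\gamma]$ |

Each $J_l$ is a closed interval containing $0$. We allow a list of $q$ references, each with its own displacements and intervals. A candidate must then be a candidate of the same type for all of them.

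### 3.2 Joint Primal and Dual Estimation

For a reference, a feature $j$ and a sample $i$, define

$$h_j(t)=\alpha t^2+(\alpha w_j^0-a_j)t+\beta\big(|w_j^0+t|-|w_j^0|\big),$$

$$h_i(t)=\tfrac1n\big(\gamma t^2+(\gamma\theta_i^0-b_i)t\big)\quad\text{if }\theta_i^0+t\in[0,1],$$

with $h_i(t)=+\infty$ otherwise. Let $h(z)=\sum_kh_k(z_k)$, summed over all variables. For a set $S$ of variables, put

$$Z(S)=\{z:\ h(z)\le0,\ z_k=0\text{ for }k\notin S\}.$$

This set is compact and convex, contains $0$, and grows with $S$.

**Lemma 2.** *Let $D$ be any set of candidates, and let $S$ be its complement among all variables. Fix the variables of $D$ at their reference values. Then the displacement of every saddle point of the reduced problem lies in $Z(S)$.*

The lemma does not assume that the variables of $D$ are inactive in (P).

### 3.3 The Sequential Setting

In the sequential setting we use two references,

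$$\rho_1=(w^0,\theta^0),\qquad\rho_2=((1+\delta)w^0,\theta^0).$$

The vectors of $\rho_2$ are $a$ and $(1+\delta)b-\delta\mathbf 1$, so they require no access to $X$.

**Lemma 3.** *In the sequential setting, the following hold.*

*(i) The duality gap of $\rho_1$ at $\alpha$ is $G=\alpha\delta^2\|w^0\|^2/2$. For this reference, $h(\delta w^0,0)=0$, and $h(z)\le0$ implies*

$$\big\|u-\tfrac\delta2w^0\big\|^2+\frac{\gamma}{\alpha n}\|v\|^2\le\frac{\delta^2}4\|w^0\|^2.\tag{1}$$

*(ii) For $\rho_2$ and $\gamma>0$, $h(z)\le0$ implies $\theta^0+v\in\Theta$.*

For $\gamma>0$, the GAP balls at $\rho_1$ are $\|u\|^2\le2G/\alpha$ and $\|v\|^2\le2nG/\gamma$. The RYU balls at $\rho_1$ are $\mathcal W$ and $\|v\|^2\le nG/\gamma$. Inequality (1) implies membership in all of them.

## 4. The Proposed CIFS Screening Rule

### 4.1 Self-Consistent Sets

A candidate $l\notin S$ *passes against $S$* if, for at least one of the references,

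$$\langle m_l,z\rangle\in J_l\quad\text{for all }z\in Z(S).\tag{T}$$

A set $D$ of candidates is *self-consistent* if each of its members passes against the complement of $D$. These tests involve only the entries of $X$ that join $D$ to its complement.

**Theorem 4 (Circular screening is safe).** *If $D$ is self-consistent, then every saddle point of the problem reduced by $D$ is a saddle point of the full problem. In particular, solving the reduced problem gives the optimum of* (P).

### 4.2 Evaluating the Tests

Test (T) asks for the maxima of $\langle m_l,z\rangle$ and $\langle-m_l,z\rangle$ over $Z(S)$. Each reduces to a problem in one variable that can be updated as $S$ grows.

**Lemma 5.** *Let $S$ contain all non-candidates, and put $H=\sum_kh_k^*(0)$. For every $m\in\mathbb R^N$,*

$$\max_{z\in Z(S)}\langle m,z\rangle=\inf_{\lambda>0}\Big\{\lambda H+\sum_{k\in S:\,m_k\ne0}\lambda\big[h_k^*(m_k/\lambda)-h_k^*(0)\big]\Big\}.\tag{2}$$

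*There is a data structure that inserts a term into this sum, or evaluates the infimum, in $O(\log N)$ operations.*

### 4.3 The CIFS Rule by Successive Restoration

**Algorithm 1 (CIFS)**

1. **Input:** the parameters $\alpha,\beta,\gamma$, and $q$ references with their vectors $a,b$.
2. Let $S$ be the set of non-candidates. Read their lines and build the sums (2) for all candidates.
3. Put every candidate that fails against $S$ into a queue.
4. While the queue is nonempty, move one of its members $k$ to $S$ and read its line. For each nonzero entry joining $k$ to a candidate $l$ that has never been queued, update the sums of $l$, and queue $l$ if it now fails.
5. **Output:** the complement $D^*$ of $S$. The members of $S$ are the *survivors*.

**Theorem 6.** *The set $D^*$ is self-consistent and contains every self-consistent set. Hence it is safe and independent of the order in which the queue is processed. Algorithm 1 reads only the lines of the survivors. If these lines contain $E$ nonzero entries, it takes $O(q(N+E\log N))$ operations.*

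**Theorem 7.** *Consider the sequential setting with $\gamma>0$, and run CIFS with $\rho_1$ and $\rho_2$. Then $D^*$ contains:*

*(i) the output of every ball alternation that uses any of $\mathcal W$, $\Theta$, and the GAP and RYU balls at $\rho_1$, and in particular the output of SIFS;*

*(ii) the output of CIFS with $\rho_1$ alone.*

After the reduced problem is solved, the vectors of the next reference are $a+Xv/n$ and $b-X^\top u$. These products again use only the lines of the survivors. A parameter path can be started at a large $\alpha$, where $\theta=\mathbf 1$ is optimal (Hong et al., 2019, Section 3.1). Thus, after one pass to compute $X\mathbf 1$, no step of the path reads an entry that joins two variables removed at that step.

### 4.4 Discussion

The closest methods are SIFS and the rule of Shibagaki et al. (2016). Both start from the empty set and reach the least fixed point of their tests. CIFS reaches the greatest fixed point among the candidates. By Lemma 3, one may even keep the closed-form tests of SIFS and reverse only the direction of the iteration. Tran (2026) describes the algebraic duality between feature and sample removal, leaving safety aside. To our knowledge, the circular use of the two tests has not appeared before.

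Several ingredients have precedents. Solving a restricted problem and verifying the omitted KKT conditions underlies the primal-dual witness method (Wainwright, 2009) and the check that follows the strong rules (Tibshirani et al., 2012). We carry out this verification before the restricted solution is known. Dropping hypotheses until the rest support one another is the principle of the Houdini algorithm in program verification (Flanagan and Leino, 2001), and a similar pruning certifies partial optimality in graphical models (Swoboda et al., 2016).

Lemma 2 is a joint version of the strong convexity arguments behind the SIFS and RYU balls. Domain constraints and boundary penalties have been used to shrink safe regions by Dantas et al. (2021) and by Gladin and Ibodova (2026), respectively. Lei et al. (2017) exploit primal and dual sparsity inside a solver.

CIFS removes only candidates. With an inexact reference, a GAP or RYU test may also remove other variables. Such tests can be run afterwards on the survivors.

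## 5. CIFS for Multi-class Sparse SVMs

The multi-class model of Hong et al. (2019, Section 5) has weights $w=(w_1,\dots,w_K)\in\mathbb R^{Kp}$. For samples $\xi_i$ with labels $y_i$, it replaces the loss in (P) by

$$\frac1n\sum_{i=1}^n\sum_{c\ne y_i}\ell_\gamma\big(1-\langle w_{y_i}-w_c,\xi_i\rangle\big).$$

Form a matrix with one column for each pair $(i,c)$ with $c\ne y_i$. This column contains $\xi_i$ in block $y_i$, contains $-\xi_i$ in block $c$, and is zero elsewhere. The model then has the saddle function $\Phi$ with this matrix.

Sections 2–4 never use the fact that the normalizing constant $n$ equals the number of columns. Therefore Theorems 4, 6 and 7 hold with $N=Kp+(K-1)n$. The extra dual coordinates $(i,y_i)$ of multi-class SIFS are identically zero and contribute nothing to its balls.

## 6. The Screening Power of CIFS

### 6.1 The Number of Survivors

Fix one reference with duality gap $G$. The *slack* of a candidate $l$ is the distance from $0$ to the boundary of $J_l$. Let $N_f(\sigma)$ count the features that are non-candidates or have slack below $\sigma$. Define $N_s(\tau)$ in the same way for samples.

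**Theorem 8.** *Suppose that the entries of $X$ are at most $B$ in absolute value, and that*

$$\tau\ge B\sqrt{\frac{2G\,N_f(\sigma)}\alpha},\qquad\sigma\ge B\min\left\{\frac{N_s(\tau)}n,\ \sqrt{\frac{2G\,N_s(\tau)}{\gamma n}}\right\},$$

*where the last root is omitted if $\gamma=0$. Then at most $N_f(\sigma)$ features and $N_s(\tau)$ samples survive.*

**Corollary 9.** *Consider the sequential setting with $w^0\ne0$ and entries bounded by $B$.*

*(i) Suppose that, for $\rho_1$, we have $N_f(\sigma)\le s$ and $N_s(\tau)\le\kappa n(\gamma+\tau)$ at $\tau=B\delta\|w^0\|\sqrt s$. If*

$$\delta\le\frac{\sigma}{B\|w^0\|\max\{2\kappa B\sqrt s,\ \sqrt{2\kappa\alpha}\}},$$

*then CIFS keeps at most $s$ features and $\kappa n(\gamma+\tau)$ samples.*

*(ii) Suppose that $\gamma>0$, that all rows have norm at least $B'\sqrt n$, and that all columns have norm at least $B'\sqrt p$. Then SIFS removes nothing if*

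$$1\ge\delta>\max\left\{\frac{2\beta\gamma}{B'(1-\gamma)},\ \frac{2+3B\|w^0\|_1}{B'\|w^0\|\sqrt p}\right\}.$$

The step allowed in (i) involves none of $n$, $p$ and $\gamma$. With the other quantities fixed, (ii) confines SIFS on dense data to steps of order $\gamma+p^{-1/2}$ as $\gamma\to0$ and $p\to\infty$.

### 6.2 Optimality

A rule is *line-wise* if its permission to remove a variable depends only on:

- the parameters, the reference and the vectors $a,b$;
- the line of that variable;
- the variables already removed, together with their lines.

Such a rule is safe if every permitted sequence of removals is correct. The ball alternations of Theorem 7 are line-wise. So is any alternation that uses domes, ellipsoids or other regions built from the same information.

For a matrix $X'$, define the *shifted problem*

$$\Phi_{X'}(w,\theta)=\Phi(w,\theta)+\tfrac1n\langle u,(X-X')v\rangle .$$

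This is a sparse SVM with data $X'$, an added linear term in $w$, and sample-dependent margins. It agrees with $\Phi$ whenever $w=w^0$ or $\theta=\theta^0$. The GAP and RYU balls depend only on these two sections of $\Phi$, and they are valid for every shifted problem.

**Theorem 10.** *Let $\gamma>0$ and $q=1$. Assume that some feature and some sample are non-candidates, and that*

$$h(z)\le0\ \Longrightarrow\ w_j^0(w_j^0+u_j)\ge0\ \text{ for all }j.\tag{3}$$

*For a set $D$ of candidates, the following are equivalent.*

*(a) $D$ is self-consistent.*

*(b) For every $X'$ that agrees with $X$ on the lines of $D$, the saddle point of $\Phi_{X'}$ agrees with the reference on $D$.*

*Consequently, $D^*$ contains the output of every line-wise rule that removes only candidates and is safe for all shifted problems.*

For $\rho_1$ with $w^0\ne0$, inequality (1) shows that (3) holds whenever $\delta\le2\min_{j:w_j^0\ne0}|w_j^0|/\|w^0\|$.

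Theorem 10 does not claim optimality among rules that exploit the absence of the shifts in (P). The next result applies to those rules as well.

### 6.3 Separation from All Line-Wise Rules

**Theorem 11.** *There is an absolute constant $C$ with the following property. For every large $n$ divisible by $3$, there is an $n\times n$ matrix with entries in $\{-1,0,1,2,4\}$ and $\Theta(n^2)$ nonzero entries such that, in the sequential setting with $(\alpha_0,\beta,\gamma)=(2,1/n,3/4)$:*

*(i) for every $\alpha\in[1,2)$, CIFS removes all inactive variables, namely $n-1$ features and $n/3$ samples, in $O(n\log n)$ operations;*

*(ii) for every $\alpha\in[1,2-C/\sqrt n]$, no line-wise rule that is safe for* (P) *removes any variable.*

Thus a better safe region alone cannot give the usual alternation the power of CIFS.

## 7. Conclusions

Feature and sample tests can safely assume each other's conclusions. The resulting rule is static and deterministic, removes everything that SIFS removes, needs fewer assumptions, and reads only the rows and columns that it keeps. Its advantage over line-wise rules can be polynomial in the size of the data. It remains open whether an equally fast rule is exactly optimal for the unshifted problem (P) without condition (3). We have not evaluated CIFS experimentally.

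## Appendix A. Detailed Proofs

### A.1 Proof for Lemma 2

Expanding $\Phi$ gives, for every feasible $(w,\theta)$,

$$h(z)=\Phi(w,\theta^0)-\Phi(w^0,\theta)+\frac\alpha2\|u\|^2+\frac\gamma{2n}\|v\|^2.\tag{4}$$

Let $(w,\theta)$ be a saddle point of the reduced problem. Its displacement vanishes on $D$, and the reference is feasible for that problem. The function $\Phi$ is $\alpha$-strongly convex in $w$ and concave with modulus $\gamma/n$ in $\theta$. Hence

$$\Phi(w^0,\theta)\ge\Phi(w,\theta)+\frac\alpha2\|u\|^2,\qquad\Phi(w,\theta^0)\le\Phi(w,\theta)-\frac\gamma{2n}\|v\|^2.$$

Substitution into (4) gives $h(z)\le0$. ∎

### A.2 Proof for Lemma 3

By Theorem 1 at $\alpha_0$, we have $a=\alpha_0w^0+\beta s^0$ with $s^0\in\partial\|w^0\|_1$. We also have $b=\gamma\theta^0+\nu$, where $\nu_iv_i\le0$ for every feasible $v_i$.

(i) The subgradient inequality and $\alpha_0-\alpha=\alpha\delta$ give

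$$h_j(u_j)\ge\alpha u_j^2-\alpha\delta w_j^0u_j,\qquad h_i(v_i)\ge\gamma v_i^2/n.$$

Summing and completing the square proves (1). At $z=(\delta w^0,0)$ these inequalities are equalities, so $h(z)=0$.

The point $\theta^0$ maximizes $\Phi(w^0,\cdot)$, and $(1+\delta)w^0$ minimizes $\Phi(\cdot,\theta^0)$. Therefore

$$G=\Phi(w^0,\theta^0)-\Phi((1+\delta)w^0,\theta^0)=\alpha\delta^2\|w^0\|^2/2.$$

(ii) We have $a-\alpha(1+\delta)w^0=\beta s^0$, and $s^0$ is also a subgradient of $\|\cdot\|_1$ at $(1+\delta)w^0$. Hence all feature terms of $h$ for $\rho_2$ are nonnegative. The sample terms satisfy

$$nh_i(v_i)=\gamma v_i^2+\big(\gamma\theta_i^0-(1+\delta)b_i+\delta\big)v_i\ge\gamma v_i^2+\delta(1-\gamma\theta_i^0)v_i.$$

Thus $h(z)\le0$ implies $\|v\|^2\le\delta\langle\theta^0-\mathbf 1/\gamma,v\rangle$. This is the inequality that defines $\Theta$. ∎

### A.3 Proof for Theorem 4

Let $S$ be the complement of $D$. A saddle point of the reduced problem satisfies the KKT conditions of the variables in $S$.

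Take $l\in D$ and a reference for which $l$ passes. By Lemma 2, the displacement $z$ from that reference lies in $Z(S)$. Test (T) gives $\langle m_l,z\rangle\in J_l$, which is the KKT condition of $l$. All conditions of Theorem 1 therefore hold. ∎

### A.4 Proof for Lemma 5

We use Theorem 13.5 of Rockafellar (1970): for a closed proper convex function $f$, the support function of $\{f\le0\}$ is the closure of the positively homogeneous convex function generated by $f^*$.

Let $f$ be $h$ restricted to the coordinates in $S$. Its conjugate $f^*(m)=\sum_{k\in S}h_k^*(m_k)$ is finite, because $\alpha>0$ and the sample domains are bounded. It is nonnegative because $f(0)=0$. The generated function is therefore $m\mapsto\inf_{\lambda>0}\lambda f^*(m/\lambda)$. It is finite everywhere, and hence closed.

Every candidate $k$ has $h_k\ge0$ and $h_k(0)=0$, so $h_k^*(0)=0$. Since $S$ contains all non-candidates, $\sum_{k\in S}h_k^*(0)=H$. This proves (2).

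Each $h_k^*$ has at most three polynomial pieces, each of degree at most two. Each term of (2) thus has the form $c_1/\lambda+c_2+c_3\lambda$ on each of at most three intervals. The whole expression is convex in $\lambda$, since it equals $\lambda f^*(m/\lambda)$.

Store the coefficient triple valid near $\lambda=0$. Store the breakpoints in a balanced search tree, with the jump of the triple at each breakpoint and the sums of these jumps over subtrees. Equal breakpoints are merged. An insertion takes $O(\log N)$ operations.

To evaluate the infimum, descend the tree while maintaining prefix sums. At a breakpoint $\lambda$, go right if the right derivative $c_3-c_1/\lambda^2$ is negative, and go left otherwise. By convexity, the descent ends at an interval on which the function has the same infimum as on $(0,\infty)$. On that interval the infimum has a closed form. ∎

### A.5 Proof for Theorem 6

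By (2), adding $k$ to $S$ changes the tests of $l$ only if $k$ and $l$ are joined by a nonzero entry. Hence, after each iteration, every candidate that has never been queued passes against the current $S$. At termination, $D^*$ is self-consistent.

Let $D$ be any self-consistent set, and suppose that $l$ is its first member to be queued. At that moment $S\subseteq D^c$, so $Z(S)\subseteq Z(D^c)$ for every reference. Since $l$ passes against $D^c$, it passes against $S$, a contradiction. Thus $D\subseteq D^*$.

Finding the candidates and the constants $H$ takes $O(qN)$ operations. The line of each survivor is read once. By Lemma 5, each of its nonzero entries costs $O(q\log N)$ operations. No other entry is read. ∎

### A.6 Proof for Theorem 7

(i) Each listed primal ball contains both $w^0$ and $(1+\delta)w^0$, and each listed dual ball contains $\theta^0$.

We first show by induction that every removed variable is a candidate for both references and is fixed at its reference value. If this holds for the earlier removals, the current sections still contain these three points. A feature that passes the ball test then has $|a_j|\le\beta$, so $w_j^0=0$ by (KKT-1) at $\alpha_0$. For a sample that passes, the quantity $1-\langle x_i,w\rangle$ is at most $0$ at both primal points, or at least $\gamma$ at both. By (KKT-2) at $\alpha_0$, we have $\theta_i^0=0$ in the first case and $\theta_i^0=1$ in the second. This completes the induction.

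Let $D$ be the final set. Each $l\in D$ passed on a section of a ball in which only variables of $D$ were fixed. By Lemma 3, for one of the two references, that section contains the corresponding part of every pair whose displacement lies in $Z(D^c)$. Hence $l$ passes against $D^c$. So $D$ is self-consistent, and Theorem 6 gives $D\subseteq D^*$.

(ii) Let $D$ be self-consistent for $\rho_1$ alone. By Lemma 3, $(\delta w^0,0)\in Z(D^c)$. Test (T) at this point shows that every member of $D$ is a candidate of the same type for $\rho_2$. Thus $D$ is self-consistent for the two references, and Theorem 6 applies. ∎

### A.7 Proofs for Theorem 8 and Corollary 9

By (4) and the definition of the duality gap, $h(z)\le0$ implies

$$\frac\alpha2\|u\|^2+\frac\gamma{2n}\|v\|^2\le G.$$

Let $S$ consist of the variables counted by $N_f(\sigma)$ and $N_s(\tau)$, and let $z\in Z(S)$. For every sample $i$,

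$$|\langle x_i,u\rangle|\le B\sqrt{N_f(\sigma)}\,\|u\|\le\tau.$$

The vector $v$ has at most $N_s(\tau)$ nonzero coordinates, each of absolute value at most $1$. For every feature $j$,

$$\tfrac1n|\langle x^j,v\rangle|\le\tfrac Bn\min\big\{N_s(\tau),\sqrt{N_s(\tau)}\,\|v\|\big\}\le\sigma.$$

The complement of $S$ is therefore self-consistent. Theorem 8 follows from Theorem 6.

For Corollary 9(i), Lemma 3 gives $\tau=B\sqrt{2Gs/\alpha}$, so the first condition of Theorem 8 holds. If $\tau>\gamma$, then $BN_s(\tau)/n\le2B\kappa\tau\le\sigma$. If $\tau\le\gamma$, then

$$B\sqrt{2GN_s(\tau)/(\gamma n)}\le2B\sqrt{\kappa G}=B\delta\|w^0\|\sqrt{2\kappa\alpha}\le\sigma.$$

The second condition holds in both cases. Adding $\rho_2$ cannot increase the number of survivors, by the proof of Theorem 7(ii), which does not use $\gamma>0$.

For Corollary 9(ii), it suffices to show that no test succeeds on the uncut balls. The radius of $\Theta$ is at least $\delta\sqrt n(1-\gamma)/(2\gamma)$. Hence

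$$\max_{\theta\in\Theta}\tfrac1n|\langle x^j,\theta\rangle|\ge\frac{B'\delta(1-\gamma)}{2\gamma}>\beta.$$

At the center of $\mathcal W$, we have $|1-\langle x_i,w\rangle|\le1+\frac32B\|w^0\|_1$. Over $\mathcal W$, the quantity $1-\langle x_i,w\rangle$ moves by at least $B'\sqrt p\,\delta\|w^0\|/2$ in each direction, which exceeds that bound. It therefore takes the value $0$, and both sample tests fail. ∎

### A.8 Proof for Theorem 10

**(a) implies (b).** The shifted problem has the same function $h$ and the same candidates. The KKT condition of $l\in D$ is still $\langle m_l,z\rangle\in J_l$, because its line is unchanged. The proofs of Lemma 2 and Theorem 4 apply as written, and the saddle point is unique because $\gamma>0$.

**(b) implies (a).** Suppose that $D$ is not self-consistent, and let $S$ be its complement. There are $l\in D$ and $z=(u,v)\in Z(S)$ with

$$\langle m_l,z\rangle\notin J_l.\tag{5}$$

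Condition (5) is open, and it implies $z\ne0$. Since $h$ is strictly convex and $h(0)=0$, shrinking $z$ slightly gives $h(z)<0$ and preserves (5). The set $S$ contains a feature and a sample, so a further small feasible perturbation gives $u\ne0$ and $v\ne0$.

Now multiply $u$ by a factor greater than $1$ so that $h(z)=0$. This is possible because $\alpha>0$. It preserves (5): if $l$ is a feature, the left side is unchanged, and if $l$ is a sample, we use that $J_l$ is an interval containing $0$.

Put $w=w^0+u$ and $\theta=\theta^0+v$. By (3), there is $s_j\in\partial|w_j|\cap\partial|w_j^0|$ for every $j$. It satisfies $s_ju_j=|w_j|-|w_j^0|$. Restrict all vectors to the coordinates in $S$, and define

$$f=\alpha w+\beta s-a,\qquad e=b-\gamma\theta.$$

Then $\langle f,u\rangle-\langle e,v\rangle/n=h(z)=0$. Consequently, the matrix

$$A=\frac{n\,fv^\top}{\|v\|^2}+\frac{ue^\top}{\|u\|^2}-\frac{\langle e,v\rangle\,uv^\top}{\|u\|^2\|v\|^2}$$

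satisfies $Av=nf$ and $A^\top u=e$.

Let $X'$ be $X$ with the block joining the features of $S$ to the samples of $S$ replaced by $A$. The lines of $D$ are unchanged. On the coordinates in $S$,

$$a+X'v/n=\alpha w+\beta s,\qquad b-X'^\top u=\gamma\theta.$$

Thus $(w,\theta)$ is the unique saddle point of $\Phi_{X'}$ reduced by $D$. If the full saddle point agreed with the reference on $D$, it would equal $(w,\theta)$. This pair violates the KKT condition of $l$ by (5), so (b) fails.

Finally, suppose that a line-wise rule removes a set $D$ of candidates from $X$. The same sequence of removals is permitted for every shifted problem in (b). If the rule is safe for these problems, then (b) holds, and so $D\subseteq D^*$. ∎

### A.9 Proof for Theorem 11

Split the samples into three equal groups $I_1,I_2,I_3$. We write a vector that is constant on each group as a triple. Let the first row of $X$ be $(1,2,4)$, and let every other row be $(0,0,-1)$. For $\alpha\in[1,2]$ and $n\ge12$, put

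$$\omega(\alpha)=\frac{12-9\beta}{9\alpha+20}\in[0.29,0.42].$$

Let $w$ have first coordinate $\omega=\omega(\alpha)$ and all others zero, and let

$$\theta=\big(\tfrac43(1-\omega),\ \tfrac43(1-2\omega),\ 0\big).$$

The first two entries of $\theta$ lie in $[0.2,0.95]$. Moreover, $1-4\omega<0$ and $\alpha\omega+\beta=(\theta_1+2\theta_2)/3$. By Theorem 1, this pair is the optimum. The inactive variables are the features $2,\dots,n$ and the samples of $I_3$.

**Part (i).** These variables are candidates for both references. We check that they form a self-consistent set, using $\rho_1$. The inactive features pass because their entries on $I_1\cup I_2$ are zero. Inequality (1) forces $u_1\ge0$, so the samples of $I_3$ pass as well. The remaining lines contain $n$ nonzero entries. Theorem 6 proves (i).

**Part (ii).** Fix a feature $j\ge2$, and write $\theta^0=(t_1,t_2,0)$. Note that $2t_1-t_2=1/\gamma$. For $\varepsilon\ge0$, let $X_\varepsilon$ be obtained by replacing every row other than $1$ and $j$ by

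$$(\varepsilon t_2,\ -\varepsilon t_1,\ -1).$$

This preserves $a$ and $b$, so the reference remains optimal at $\alpha_0$. It also preserves row $j$ and all columns of $I_3$. We will choose $\varepsilon$ so that feature $j$ and all samples of $I_3$ are active for $X_\varepsilon$ at $\alpha$.

We seek an optimum with $w_j=-\beta/\alpha$, with weight $y/(n-2)$ on each altered feature, and with $\theta=(\theta_1,\theta_2,6\beta)$. Condition (KKT-1) holds for $j$, since $\langle x^j,\theta\rangle/n=-2\beta$. The equality case of (KKT-2) for the three groups reads

$$\gamma\theta_1=1-w_1-\varepsilon t_2y,\qquad\gamma\theta_2=1-2w_1+\varepsilon t_1y,\qquad y=4w_1-1+\Big(\frac92+\frac1\alpha\Big)\beta.\tag{6}$$

For $w_1>0$, condition (KKT-1) for the first feature becomes

$$w_1=\omega(\alpha)+\frac{8\beta+16\varepsilon y/27}{\alpha+20/9}.\tag{7}$$

There is an absolute constant $c\in(0,0.02]$ such that, for large $n$ and $0\le\varepsilon\le c$, the linear system (6)–(7) has a unique solution. This solution is continuous in $\varepsilon$ and satisfies

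$$w_1=\omega(\alpha)+O(\varepsilon+\beta),\qquad y=4\omega(\alpha)-1+O(\varepsilon+\beta),$$

uniformly in $\alpha\in[1,2]$. After decreasing $c$, we have $y,\theta_1,\theta_2\in(0,1)$. Then (7) gives $w_1\ge\omega(\alpha)>0$.

It remains to satisfy (KKT-1) for the altered features, that is,

$$\frac\varepsilon3(t_2\theta_1-t_1\theta_2)=3\beta+\frac{\alpha y}{n-2}.\tag{8}$$

The right side lies in $(0,6/n]$, and the left side vanishes at $\varepsilon=0$. From (6) and the bound $\omega(\alpha)-\omega(2)\ge0.07(2-\alpha)$, we obtain

$$t_2\theta_1-t_1\theta_2=\frac{w_1-\omega(2)}{\gamma^2}-\frac{\varepsilon y(t_1^2+t_2^2)}\gamma\ge0.12(2-\alpha)-3\varepsilon.$$

At $\varepsilon=c(2-\alpha)$, the left side of (8) is therefore at least $0.02c(2-\alpha)^2$. This exceeds $6/n$ when $2-\alpha\ge C/\sqrt n$ and $C^2>300/c$. By the intermediate value theorem, (8) holds for some $\varepsilon$. All KKT conditions are then satisfied, with $w_j\ne0$ and with $\theta_i=6\beta\in(0,1)$ on $I_3$.

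The first removal of a safe line-wise rule on $X$ must be a feature $j\ge2$ or a sample of $I_3$. In the second case, take $j=2$. The same removal is permitted on $X_\varepsilon$, where it is wrong. Hence the rule removes nothing. ∎
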